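\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tabularx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\title{Revisiting Ornstein's Isomorphism Theorem for Uncertain-Distribution Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two classical memoryless sources can be turned into each other by an invertible stationary code exactly when their Shannon entropies agree. Lang, Yang, Zhang and Ma recently studied IID sources under a sublinear expectation and assigned them a \textit{nonlinear information entropy}. We ask whether this entropy classifies such sources in the same way, and show that it does not. We consider finite alphabets and all invertible stationary Borel codes that preserve the sublinear expectation. If the convex family of letter distributions is not an affine section of the probability simplex, then the alphabet size and the entire maximum-entropy distribution are invariants, and the time reversal of the source is isomorphic to no IID source. If the family has nonempty interior and strictly positive members, we obtain a complete classification. The isomorphic sources are exactly those obtained by renaming letters, or by cutting each letter into two successively independent parts and joining the second part to the first part of the next letter. Comparable rigidity is known for classical sources under restrictions on the code. Here it is forced by the distributional uncertainty itself.
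\end{abstract}

\section{Introduction}

\subsection{Beyond Coding Rates: When Are Two Sources the Same?}

Shannon entropy plays two roles for a memoryless source. It is the best compression rate, and it determines the source up to recoding: by Ornstein's theorem \cite{ornstein}, two IID sources of equal entropy are related by an invertible code that commutes with the time shift. Neither the alphabet size nor the letter probabilities survive such a code. For example, the sources $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$ are isomorphic \cite{meshalkin}.

Lang, Yang, Zhang and Ma \cite{lang,langlong} consider \textit{uncertain-distribution sources}, which are IID in the sense of Peng's nonlinear expectation theory \cite{peng}. Such a source is described by a family $K$ of distributions, none of which is singled out as true. They define its nonlinear information entropy $\hat H$ as the largest Shannon entropy in the family, and study $\hat H$ as a compression rate. In this paper we examine the second role of entropy. \textit{When are two uncertain-distribution sources isomorphic, and does $\hat H$ decide the matter?}

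Theorem~\ref{thm:main} gives our answer for finite alphabets. Unless $K$ is the intersection of the simplex with an affine subspace, an isomorphism preserves the whole distribution that attains $\hat H$, up to the order of its entries. This covers every family of two or more strictly positive distributions, however small its diameter. If $K$ has strictly positive members and nonempty interior, then the source $K$ is isomorphic to a source $L$ if and only if, after renaming letters,
\[
K=K_1\otimes K_2\quad\text{and}\quad L=K_2\otimes K_1 .
\]
Here $\otimes$ is the noncommutative product that expresses Peng's independence.

\begin{table}[t]
\centering
\caption{Classification of finite-alphabet sources by invertible stationary codes.}
\label{tab}
\begin{tabularx}{\textwidth}{|X|X|X|X|}
\hline
\textbf{Work} & \textbf{Model} & \textbf{Codes allowed} & \textbf{Complete invariant}\\ \hline
This paper & IID under a sublinear expectation; $K$ strictly positive with nonempty interior & All Borel codes preserving the expectation & $K$, up to renaming and exchange of two factors\\ \hline
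Ornstein \cite{ornstein}; Keane and Smorodinsky \cite{ks} & IID with one distribution & All measurable codes; finitary codes & Shannon entropy\\ \hline
Schmidt \cite{schmidt}, following \cite{parry,tuncel} & IID with one distribution & Finitary, with finite mean coding length both ways & The distribution, up to renaming\\ \hline
Hochman \cite{hochman} & Mixing shift of finite type, with all its nonatomic invariant measures & All Borel codes & Topological entropy\\ \hline
\end{tabularx}
\end{table}

\subsection{From Entropy Classification to Rigidity}

The closest earlier results obtain rigidity by restricting the code. Parry \cite{parry} showed that entropy does not classify sources under codes of finite mean coding length. Tuncel \cite{tuncel} introduced the $\beta$-function, which for an IID source is $\sum_a p(a)^\beta$, and Schmidt \cite{schmidt} proved that such codes preserve it. We borrow this invariant, and the idea of comparing the information accumulated on the two sides of a code. On the other hand, asking one code to serve many stationary measures need not cause rigidity, as Hochman's theorem \cite{hochman} shows. Table~\ref{tab} compares these results.

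Ergodic theorems for lower probabilities, and dynamical systems preserving a sublinear expectation, are studied in \cite{cmm,fz}. To our knowledge, the isomorphism problem for IID sources has not been treated in that setting.

The new step is to recover the flow of time from the sublinear expectation alone. Fix one measure compatible with the source, and consider the cone of payoffs for which it is the worst case. Martingale differences split this cone, and an isomorphism supplies a second splitting. The two splittings commute on a pointed part of the cone, by the argument familiar for band projections in ordered vector spaces \cite{lz}. This ties the past of one source to the past of the other.

\section{Basic Notions of Uncertain-Distribution Sources and Stationary Codes}

Let $A$ be a finite alphabet and $\Delta(A)$ its probability simplex. A sublinear expectation does not distinguish $\{p_\theta\}_{\theta\in\Theta}$ from its closed convex hull. By a \textit{family} we therefore mean a nonempty compact convex set $K\subseteq\Delta(A)$. Letters that have probability zero under every member are discarded. The nonlinear information entropy is
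\[
\hat H(K)=\max_{r\in K}H(r).
\]
The maximizer $p_K$ is unique by strict concavity. It is strictly positive because $-z\log z$ has infinite slope at $0$.

Let $X_n$ be the coordinates of $A^{\Z}$, let $\F_n$ be the $\sigma$-field generated by $X_{\le n}$, and let $(\sigma x)_n=x_{n+1}$. Denote by $\mathcal P_K$ the set of Borel probability measures $R$ such that
\[
R(X_n\in\cdot\mid\F_{n-1})\in K\quad R\text{-a.s., for every }n\in\Z .
\]
The \textit{source} $K$ is the sublinear expectation $\mathbb E_K[f]=\sup_{R\in\mathcal P_K}E_R[f]$ on bounded Borel functions. Its capacity is $V_K(F)=\mathbb E_K[1_F]$. Backward induction gives
\[
\mathbb E_K[f(X_m,\dots,X_n)]=\mathbb E_K\Big[\max_{r\in K}\sum_a r(a)f(X_m,\dots,X_{n-1},a)\Big].
\]
Thus the coordinates are IID in Peng's sense; see also \cite{es}.

\begin{definition}\label{def:iso}
Sources $K\subseteq\Delta(A)$ and $L\subseteq\Delta(B)$ are \textit{isomorphic} if there are Borel maps $\phi:A^{\Z}\to B^{\Z}$ and $\psi:B^{\Z}\to A^{\Z}$ with the following properties:
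\begin{enumerate}
\item \textit{Stationarity}: both maps commute with the shift.
\item \textit{Invertibility}: $V_K(\psi\phi\ne\mathrm{id})=V_L(\phi\psi\ne\mathrm{id})=0$.
\item \textit{Expectation preserving}: $\mathbb E_K[f\circ\phi]=\mathbb E_L[f]$ for all bounded Borel $f$.
\end{enumerate}
\end{definition}

A code defined only outside an invariant set of capacity zero can be extended by sending that set to a constant sequence. For singletons, Definition~\ref{def:iso} is therefore the classical notion, for which the following is known \cite{ornstein,petersen}.

\begin{theorem}[Kolmogorov--Sinai, Ornstein]\label{thm:classical}
Isomorphic stationary finite-alphabet processes have equal entropy rates. Classical IID finite-alphabet processes of equal entropy are isomorphic.
\end{theorem}

We write $K\simeq L$ if a bijection of the alphabets carries $K$ onto $L$. The product $K_1\otimes K_2$ is the family of all distributions
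\[
r(i,j)=\alpha(i)\gamma_i(j),\qquad \alpha\in K_1,\quad \gamma_i\in K_2\ \text{for each }i .
\]
It describes a pair whose second component is independent of the first. A factor may have a one-letter alphabet.

\begin{definition}
A family is \textit{linear} if it is the intersection of $\Delta(A)$ with an affine subspace. It is \textit{regular} if $|A|\ge2$, all its members are strictly positive, and it has nonempty interior in $\Delta(A)$.
\end{definition}

Singletons and the whole simplex are linear. A linear family with two members reaches the boundary of the simplex, so regular families are not linear.

\section{Characterization of Invertible Stationary Codes}

Throughout this section, $K$ is not linear and $(\phi,\psi)$ is an isomorphism from $K$ to an arbitrary source $L$. Put $p=p_K$, $q=p_L$, $P=p^{\Z}$ and $Y=\phi(X)$. Let $\G_m$ be generated by $Y_{\le m}$. Null sets refer to $P$ unless another measure is named, and $\sigma$-fields are compared modulo null sets.

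\begin{lemma}\label{lem:max}
The map $\phi_*$ is a bijection from $\mathcal P_K$ to $\mathcal P_L$, with inverse $\psi_*$. Moreover, $\phi_*P=q^{\Z}$ and $H(p)=H(q)=:h>0$.
\end{lemma}

\textit{Proof}: A measure $R$ belongs to $\mathcal P_K$ if and only if $E_R\le\mathbb E_K$. To see the ``if'' part, test with $1_F\,(v(X_n)-\max_{r\in K}r\cdot v)$ for $F\in\F_{n-1}$ and $v\in\mathbb Q^A$. Since also $\mathbb E_L[f\circ\psi]=\mathbb E_K[f\circ\psi\circ\phi]=\mathbb E_K[f]$, the first assertion follows.

A stationary $R\in\mathcal P_K$ has entropy rate $E_R[H(R(X_0\in\cdot\mid\F_{-1}))]\le H(p)$, with equality only for $R=P$. The same holds for $L$ and $q^{\Z}$. By Theorem~\ref{thm:classical}, $\phi_*$ carries one maximizer to the other. Finally, $h>0$ because $|A|\ge2$ and $p$ is strictly positive. \hfill$\blacksquare$

To compare the two pasts, we use sets on which the past is known and the present letter is partly known. A \textit{node} of \textit{level} $n$ is a set
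\[
u=[x_{<n},S]=\{x':x'_{<n}=x_{<n},\ x'_n\in S\},\qquad \emptyset\ne S\subsetneq A .
\]
For $S=\{x_n\}$ we write $[x_{\le n}]$. Let $\mu_u$ be the law under which the past is $x_{<n}$, the letter $X_n$ has distribution $p(\cdot\mid S)$, and later letters are drawn independently from $p$. Its support is $u$. A nonempty intersection of two nodes is a node. If $u'\subseteq u$, then $\lev(u')\ge\lev(u)$ and $\mu_{u'}=\mu_u(\cdot\mid u')$. Nodes $w\subseteq B^{\Z}$ and their laws $\nu_w$ are defined in the same way from $q$.

\begin{definition}
A node $u$ is \textit{matched} if $\psi\phi=\mathrm{id}$ holds $\mu_u$-a.s.\ and $\phi_*\mu_u=\nu_{u^*}$ for some node $u^*$. Its \textit{lag} is $\lev(u^*)-\lev(u)$.
\end{definition}

Shifting a matched node gives a matched node with the same lag. For fixed $S$, $T$ and $m$, the pasts for which $[x_{<0},S]$ is matched with a node of the form $[y_{<m},T]$ make up a Borel set. Indeed, $\phi_*\mu_u$ is a Borel function of the past, and the laws $\nu_{[y_{<m},T]}$ form a compact set.

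\begin{lemma}\label{lem:nodes}
If $u$ and $u'$ are matched, then $\mu_u(u')=\nu_{u^*}(u'^*)$. Hence $u\mapsto u^*$ preserves inclusion and disjointness. If $u\cap u'$ is nonempty, it is matched.
\end{lemma}

\textit{Proof}: The restriction $\mu_u|_{u'}$ is the part of $\mu_u$ that is absolutely continuous with respect to $\mu_{u'}$, and likewise in $B^{\Z}$. The map $\phi$ has a Borel inverse on a set carrying both measures, so it preserves the Lebesgue decomposition. Therefore $\phi_*(\mu_u|_{u'})=\nu_{u^*}|_{u'^*}$. Compare total masses for the first assertion, and normalize for the last. \hfill$\blacksquare$

Classical isomorphisms need not have any matched nodes. The next theorem shows that uncertainty produces them.

\begin{theorem}\label{thm:structure}
Suppose that $K$ is not linear. Then $L$ is not linear. Moreover, there are a letter $a_0$ and a constant $C$ such that, for almost every past $x_{<0}$:
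\begin{enumerate}
\item some node $[x_{<0},S]$ with $a_0\in S$ is matched;
\item if $K$ is regular or $|A|=2$, then $[x_{<0},\{a\}]$ is matched for every $a\in A$;
\item every matched node $[x_{<0},S]$ has lag in $[-C,C]$.
\end{enumerate}
\end{theorem}

The proof rests on a commutation property. Fix a strictly positive $r\in K$. Let $R\in\mathcal P_K$ be the product measure with marginal $r$ at time $0$ and $p$ at all other times. Its density with respect to $P$ is bounded above and away from zero. On $L^2(R)$ define the orthogonal projections
\[
D_nf=E_R[f\mid\F_n]-E_R[f\mid\F_{n-1}],\qquad D'_mf=E_R[f\mid\G_m]-E_R[f\mid\G_{m-1}].
\]
Let $\mathcal D$ consist of the members of $\mathcal P_K$ that have a bounded density with respect to $P$. Put
\[
N=\{f\in L^2(R):E_Rf=0,\ E_{R'}f\le0\text{ for all }R'\in\mathcal D\},
\]
\[
M=N\cap(-N),\qquad N_0=N\cap M^\perp .
\]

\begin{lemma}\label{lem:commute}
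A function $f\in L^2(R)$ of mean zero belongs to $N$ if and only if
\begin{equation}\label{eq:cone}
\max_{r'\in K}\sum_a r'(a)\,D_nf(X_{<n},a)\le0\quad\text{a.s., for every }n .
\end{equation}
The same criterion holds with $(L,Y,D'_m)$ in place of $(K,X,D_n)$. For $F\in\F_{n-1}$ and $G\in\G_{m-1}$, the projections $\Pi=1_FD_n$ and $\Gamma=1_GD'_m$ satisfy
\begin{equation}\label{eq:commute}
\Pi\Gamma f=\Gamma\Pi f\qquad\text{for all }f\in N_0 .
\end{equation}
\end{lemma}

\textit{Proof}: Let $r_n=R(X_n\in\cdot\mid\F_{n-1})$, which is bounded away from zero. For $r'\in K$, give $R'$ the density $1_{F^c}+1_F\,r'(X_n)/r_n(X_n)$ with respect to $R$. This changes only the conditional law at time $n$ on $F$, so $R'\in\mathcal D$. We have
\[
E_{R'}f=E_R\Big[1_F\sum_a r'(a)D_nf(X_{<n},a)\Big].
\]
Varying $F$, and $r'$ in a countable dense set, shows that (\ref{eq:cone}) is necessary.

Conversely, (\ref{eq:cone}) makes $E_R[f\mid\F_n]$ a supermartingale under each $R'\in\mathcal D$. It tends to $f$ as $n\to\infty$, and to $0$ as $n\to-\infty$ by the zero--one law. Both limits hold in $L^2(R)$, hence in $L^1(R')$. Thus $E_{R'}f\le0$.

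This argument used only that $R\in\mathcal P_K$ has a density bounded above and away from zero with respect to the product measure $P$. By Lemma~\ref{lem:max}, it applies equally to $\phi_*R$ and $L$, and describes the same cone.

The two criteria show that $\Pi$, $\Gamma$, $I-\Pi$ and $I-\Gamma$ all map $N$ into itself. They therefore preserve $M$. Being self-adjoint, they preserve $M^\perp$, and hence $N_0$. For $f\in N_0$, the vectors
\[
(I-\Gamma)\Pi\Gamma f\quad\text{and}\quad(I-\Gamma)(I-\Pi)\Gamma f
\]
lie in $N_0$ and sum to zero. Since $N_0\cap(-N_0)=\{0\}$, both vanish. So $\Pi\Gamma f=\Gamma\Pi\Gamma f$. Exchanging $\Gamma$ and $I-\Gamma$ gives $\Gamma\Pi f=\Gamma\Pi\Gamma f$, which proves (\ref{eq:commute}). \hfill$\blacksquare$

\textit{Proof of Theorem~\ref{thm:structure}}: Let $M_K=\{v\in\mathbb R^A:r'\cdot v=0\text{ for all }r'\in K\}$. Call a pair $(r,v)$ \textit{admissible} if $r\in K$ is strictly positive, $v\ne0$, and
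\[
r\cdot v=0=\max_{r'\in K}r'\cdot v,\qquad v\perp M_K\ \text{in }L^2(r).
\]
Such a pair exists. As $K$ is not linear, its affine hull contains a distribution outside $K$. The segment from $p$ to that distribution leaves $K$ at a strictly positive point $r$ of the relative boundary. Take a supporting functional that vanishes at $r$ and is not constant on $K$, and subtract its projection on $M_K$.

Fix any admissible pair, and use its $r$ to define $R$. Put $f=v(X_0)$, so that $f=D_0f\in N$. If $f'\in M$, then (\ref{eq:cone}) gives $D_0f'(X_{<0},\cdot)\in M_K$ a.s., whence $f\perp f'$. Thus $0\ne f\in N_0$.

The conditional laws of $Y_m$ under $R$ are strictly positive. If $L$ were linear, they would lie in its relative interior. The criterion for $L$ would then give $N=M$ and $N_0=\{0\}$. Hence $L$ is not linear.

Set $g_m=D'_mf$. By (\ref{eq:commute}), $g_m=D_0g_m$, and
\begin{equation}\label{eq:both}
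1_Fg_m=D'_m(1_Ff),\qquad 1_Gg_m=D_0(1_Gg_m)\qquad(F\in\F_{-1},\ G\in\G_{m-1}).
\end{equation}
In particular, $g_m$ is a function of $(X_{<0},X_0)$, and $E_R[1_Fg_mg_k]=0$ for $k\ne m$. Also $\sum_mg_m=f$ in $L^2(R)$. Consequently, for almost every past, the vectors $g_m(x_{<0},\cdot)$ have $r$-mean zero, are pairwise orthogonal in $L^2(r)$, and sum to $v$.

We claim that, for almost every past and all $m$ and $a$,
\begin{equation}\label{eq:claim}
\begin{gathered}
g_m(x_{<0},a)\ne0\ \Longrightarrow\ \text{some node }[x_{<0},S]\text{ with }a\in S\text{ is matched,}\\
\text{and }g_m(x_{<0},\cdot)\text{ is constant on }S .
\end{gathered}
\end{equation}
Let $\zeta=(X_{<0},Y_{<m},g_m)$ on $\{g_m\ne0\}$, and let $\zeta$ be a dummy symbol elsewhere. We have $F\cap\{g_m\ne0\}=\{1_Fg_m\ne0\}$, and likewise for $G$. So (\ref{eq:both}) shows that $\zeta$ is measurable with respect to both $\F_0$ and $\G_m$.

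Write $\zeta=z(X_{<0},X_0)$. On $\{g_m\ne0\}$, the value of $\zeta$ determines $X_{<0}$. On that event, the conditional law of $X$ given $\zeta$, under $P$, is therefore $\mu_{[X_{<0},S]}$ with $S=\{a:z(X_{<0},a)=\zeta\}$. In the same way, the conditional law of $Y$ given $\zeta$ is $\nu_{[Y_{<m},T]}$ for some $T$. On $S$, and likewise on $T$, the martingale difference $g_m$ is a nonzero constant, so both are proper subsets. Since $Y=\phi(X)$ and $X=\psi(Y)$ a.s., the first node is almost surely matched with the second. Every letter has positive probability, so (\ref{eq:claim}) follows.

For 1), choose $a_0$ with $v(a_0)\ne0$. Then some $g_m(x_{<0},a_0)$ is nonzero, and (\ref{eq:claim}) applies.

For 2), suppose first that $|A|=2$. Both entries of $v$ are nonzero and every $S$ is a singleton, so the same argument suffices. Now let $K$ be regular, so that $M_K=\{0\}$. Given $a$, choose $r\in K$ maximizing $r(a)$, and put $v=1_{\{a\}}-r(a)$. This pair is admissible. Suppressing the past, we have
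\[
r(a)g_m(a)=\langle g_m,v\rangle_{L^2(r)}=\|g_m\|_{L^2(r)}^2 .
\]
For each $a'\ne a$ there is an $m$ with $g_m(a)\ne g_m(a')$, because $v(a)\ne v(a')$. For this $m$ the display gives $g_m(a)>0$. By (\ref{eq:claim}), some matched node has a letter set containing $a$ but not $a'$. Intersect these nodes, using Lemma~\ref{lem:nodes}.

For 3), call a node \textit{marked} if its letter set contains $a_0$ and it is the smallest such matched node with its level and its past. By 1) and Lemma~\ref{lem:nodes}, almost every past carries a marked node. We shall use the following consequence of the positivity of $p$: if a shift-invariant property holds for almost every past, then for almost every past it holds for all finite extensions as well.

For a matched node $u=[x_{<n},S]$ with $u^*=[y_{<m},T]$, define
\[
\xi(u)=(m-n)h+H(p(\cdot\mid S))-H(q(\cdot\mid T)).
\]
It suffices to show that $\xi$ is almost surely constant.

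Suppose that all finite extensions of the past of $u$ carry marked nodes. Run $\mu_u$ until the sequence first enters a marked node $u'$ of level $n'>n$. Let $S'$ be the letter set of $u'$, and let $m'$ and $T'$ be the level and letter set of $u'^*$. The increment $n'-n$ is at most the waiting time for $a_0$. The possible nodes $u'$ partition $u$ up to a null set, with some probability vector $\pi$. By Lemma~\ref{lem:nodes}, their images partition $u^*$ up to a null set, with the same probabilities. In particular, $m'$ is a stopping time for $Y$ under $\nu_{u^*}$.

If $\eta$ is the least entry of $p$ and $q$, then
\[
\eta^{n'-n+1}\le\mu_u(u')=\nu_{u^*}(u'^*)\le(1-\eta)^{m'-m}.
\]
Since $m'\ge m$, there is a constant $C_1$, depending only on $p$ and $q$, such that
\begin{equation}\label{eq:increment}
|\xi(u')-\xi(u)|\le C_1(n'-n).
\end{equation}
Next, take logarithms and expectations in
\[
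\mu_u(u')\,p(X_{n'}\mid S')=p(X_n\mid S)\prod_{k=n+1}^{n'}p(X_k),
\]
and in its counterpart for $Y$. Wald's identity gives
\begin{align*}
H(\pi)+E[H(p(\cdot\mid S'))]&=H(p(\cdot\mid S))+h\,E[n'-n],\\
H(\pi)+E[H(q(\cdot\mid T'))]&=H(q(\cdot\mid T))+h\,E[m'-m].
\end{align*}
All terms are finite. Subtraction yields
\begin{equation}\label{eq:mean}
E[\xi(u')]=\xi(u).
\end{equation}

Let $\Lambda$ be the union of the marked nodes of level $0$. Then $P(\Lambda)\ge p(a_0)$. The first-return map $\sigma_\Lambda$ preserves $P(\cdot\mid\Lambda)$ and is ergodic, because $P$ is ergodic \cite{petersen}. On $\Lambda$, let $\xi_0$ be the value of $\xi$ at the marked node $u$ of level $0$. Its value at the next marked node is $\xi_1=\xi_0\circ\sigma_\Lambda$. Given the past, $P(\cdot\mid\Lambda)$ is $\mu_u$. So by (\ref{eq:increment}) and (\ref{eq:mean}), $\xi_1-\xi_0$ is integrable and has conditional mean zero.

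Let $\Phi(z)=\sqrt{1+z^2}$. For each $k$, the function $\Phi_k=\min(\Phi,k)$ is bounded and $1$-Lipschitz, and $E[\Phi_k(\xi_1)-\Phi_k(\xi_0)]=0$ by invariance. Dominated convergence gives $E[\Phi(\xi_1)-\Phi(\xi_0)]=0$. As $\Phi$ is strictly convex, the conditional Jensen inequality forces $\xi_1=\xi_0$ a.s. By ergodicity, $\xi_0$ equals a constant $c$.

Thus, for almost every past, $\xi=c$ on the marked nodes of all its extensions. By (\ref{eq:mean}), $\xi=c$ on every matched node with that past. We may take $C=(|c|+\log|A|+\log|B|)/h$. \hfill$\blacksquare$

\section{Nonlinear Isomorphism Theorem}

We need one finite-dimensional fact. Let $K$ have strictly positive members, and let $\mathcal S$ be a partition of $A$. Write $K/\mathcal S$ for the family of induced distributions on the blocks, and put $K_S=\{r(\cdot\mid S):r\in K\}$. We say that $\mathcal S$ \textit{splits} $K$ if every choice of a block distribution in $K/\mathcal S$, and of a conditional distribution in $K_S$ for each block $S$, produces a member of $K$. The next lemma is in the spirit of Gorman's work on overlapping separable sets \cite{gorman}.

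\begin{lemma}\label{lem:split}
For each $s$, a regular family has at most one splitting partition all of whose blocks have $s$ letters.
\end{lemma}

\textit{Proof}: Two distinct such partitions have blocks $S$ and $S'$ for which $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ are all nonempty. Consider the maximizers of $r(S\setminus S')$ over $K$. Each also maximizes $r(S\setminus S'\mid S)$, since the conditional distribution on $S$ can be replaced freely. Hence all maximizers give the same mass to $S$, and so to $S\cap S'$.

Fix a maximizer $r$, and replace its conditional distribution on $S'$ by any $\gamma\in K_{S'}$. The result is again a maximizer, and it gives $S\cap S'$ the mass $r(S')\gamma(S\cap S')$. So $\gamma(S\cap S')$ is constant on $K_{S'}$. This is impossible when $K$ has nonempty interior. \hfill$\blacksquare$

The \textit{time reversal} of the source $K$ is the sublinear expectation $f\mapsto\mathbb E_K[f((X_{-n})_{n\in\Z})]$. Definition~\ref{def:iso} applies to it without change.

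\begin{theorem}\label{thm:main}
Let $K\subseteq\Delta(A)$ and $L\subseteq\Delta(B)$ be families on finite alphabets.
\begin{enumerate}
\item If $K$ is not linear and the sources $K$ and $L$ are isomorphic, then $|A|=|B|$ and $p_L$ is a permutation of $p_K$.
\item If $K$ is regular, then the sources $K$ and $L$ are isomorphic if and only if there are families $K_1,K_2$ with
\[
K\simeq K_1\otimes K_2,\qquad L\simeq K_2\otimes K_1 .
\]
\item If $K$ is not linear, then its time reversal is not isomorphic to the source $L$.
\end{enumerate}
\end{theorem}

\textit{Proof}: For 1), fix a past $x_{<0}$ such that Theorem~\ref{thm:structure} holds for it and for all its finite extensions. Let $u$ be its marked node and $m_0=\lev(u^*)$. For $z\in A^n$, let $u_z$ be the marked node of level $n+1$ with past $x_{<0}a_0z$. These are disjoint subnodes of $u$, and
\[
\mu_u(u_z)\ge p(a_0)^2\prod_{i=1}^np(z_i).
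\]
Their images are distinct subnodes of $u^*$ with the same probabilities, and with levels within $C$ of $n+1$.

A subnode of $u^*$ of level $m>m_0$ is specified by its letter at time $m_0$, a word $z'\in B^{m-m_0-1}$, and a subset of $B$. Its probability is at most $\prod_iq(z'_i)$. Hence, for $\beta\ge0$ and large $n$,
\[
p(a_0)^{2\beta}\Big(\sum_ap(a)^\beta\Big)^n\le\sum_z\nu_{u^*}(u_z^*)^\beta\le|B|\,2^{|B|}\sum_{|m-n-1|\le C}\Big(\sum_bq(b)^\beta\Big)^{m-m_0-1}.
\]
Taking $n$th roots and letting $n\to\infty$ gives $\sum_ap(a)^\beta\le\sum_bq(b)^\beta$. Since $L$ is not linear either, the reverse inequality also holds. Distinct exponential functions of $\beta$ are linearly independent, so $p$ and $q$ have the same entries with the same multiplicities.

For 2), suppose first that $K=K_1\otimes K_2$ and $L=K_2\otimes K_1$. Write $X_n=(U_n,W_n)$. A measure belongs to $\mathcal P_K$ exactly when, in the sequence $\dots,U_n,W_n,U_{n+1},\dots$, each $U$ has its conditional law given all preceding terms in $K_1$, and each $W$ has it in $K_2$. Hence $Y_n=(W_n,U_{n+1})$ defines an isomorphism.

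Conversely, let $\phi$ be an isomorphism, and put $d=|A|=|B|$. We first show that the lag is constant. Assign to a node $[y_{<m},T]$ the size $|T|d^{-m}$. Size is additive over finite partitions of a node into nodes, being proportional to the uniform product measure on that node.

By Theorem~\ref{thm:structure}, the node $[X_{\le n}]$ is almost surely matched, with bounded lag. Let $\rho_n$ be $d^n$ times the size of its image. This is a stationary ergodic sequence with finitely many values. The images of the $d$ nodes $[X_{\le n},\{a\}]$ are disjoint closed subsets of $[X_{\le n}]^*$ of total probability one, so they partition it. Therefore $\rho_n$ is the arithmetic mean of the values of $\rho_{n+1}$ over the $d$ possible next letters. If $\rho_n$ equals its essential maximum, then so does $\rho_{n+1}$. By ergodicity, $\rho_n$ is constant.

Since $1\le|T|<d$, the value of $\rho_n$ determines both the lag and $t=|T|$. After composing $\phi$ with a shift, the lag is zero. The conditional law of $Y$ given $\F_n$ is then $\nu_{[Y_{<n},T]}$ with $|T|=t$, so $\G_{n-1}\subseteq\F_n$. The conditional law of $Y$ given $\G_n$ is absolutely continuous with respect to this law, so $\psi$ carries it into $[X_{\le n}]$. Thus
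\begin{equation}\label{eq:interleave}
\F_n\subseteq\G_n\subseteq\F_{n+1}\qquad\text{for all }n .
\end{equation}

It follows that $\G_n$ arises from $\F_n$ by revealing which block of an $\F_n$-measurable partition $\mathcal S_n$ of $A$ contains $X_{n+1}$. Likewise, $\F_{n+1}$ arises from $\G_n$ by revealing which block of a $\G_n$-measurable partition $\mathcal T_n$ of $B$ contains $Y_{n+1}$. The blocks of $\mathcal T_n$ have $t$ letters. Given $\G_n$, these blocks correspond bijectively to the letters in the revealed block of $\mathcal S_n$. So the blocks of $\mathcal S_n$ have $d/t$ letters.

Condition on $\G_0$, and let $S$ be the revealed block of $\mathcal S_0$. For $a\in S$, let $\mathcal S^a$ be the value of $\mathcal S_1$ when $X_1=a$. By (\ref{eq:interleave}), $Y_1$ is a renaming of the pair
\[
\big(X_1,\ \text{the block of }\mathcal S^{X_1}\text{ containing }X_2\big).
\]
We claim that, under this renaming, almost surely
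\begin{equation}\label{eq:composite}
L=\big\{(a,S')\mapsto\alpha(a)\gamma_a(S'):\ \alpha\in K_S,\ \gamma_a\in K/\mathcal S^a\text{ for each }a\in S\big\}.
\end{equation}
To prove $\supseteq$, take $r\in K$ and $r_a\in K$ for $a\in A$. Modify $P$ by drawing $X_1$ from $r$ and $X_2$ from $r_{X_1}$. The new measure lies in $\mathcal P_K$ and is equivalent to $P$, so the renaming remains valid. The conditional law of $Y_1$ given $\G_0$ is $r(a\mid S)\,r_a(S')$, and it lies in $L$ by Lemma~\ref{lem:max}.

To prove $\subseteq$, take a strictly positive $q'\in L$, and modify $q^{\Z}$ by drawing $Y_1$ from $q'$. The resulting law of $X=\psi(Y)$ lies in $\mathcal P_K$ and is equivalent to $P$. Its conditional laws at times $1$ and $2$ express $q'$ in the required form. The strictly positive members are dense in $L$, and both sides of (\ref{eq:composite}) are compact. Countable dense sets of choices therefore prove both inclusions outside a single null set.

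By (\ref{eq:composite}), $\mathcal T_0$ splits $L$, and
\begin{equation}\label{eq:factors}
L/\mathcal T_0\simeq K_S,\qquad L_{T_a}\simeq K/\mathcal S^a,
\end{equation}
where $T_a$ is the block corresponding to $a$. The families $K_S$ and $K/\mathcal S^a$ have strictly positive members and nonempty interior in their simplices, so (\ref{eq:composite}) also shows that $L$ is regular. The same argument, with the sources exchanged, shows that each $\mathcal S_n$ splits $K$.

By Lemma~\ref{lem:split}, the partitions $\mathcal S_n$ and $\mathcal T_n$ almost surely equal fixed partitions $\mathcal S$ and $\mathcal T$. Put $K_1=K/\mathcal S$ and $K_2=L/\mathcal T$. Every block of $\mathcal S$ is revealed with positive probability. So (\ref{eq:factors}) gives $K_S\simeq K_2$ for all $S\in\mathcal S$, and $L_T\simeq K_1$ for all $T\in\mathcal T$. Hence $K\simeq K_1\otimes K_2$ and $L\simeq K_2\otimes K_1$.

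For 3), an isomorphism from the time reversal would give maps as in Definition~\ref{def:iso}, except that they intertwine $\sigma$ with $\sigma^{-1}$. Reversing time does not change an entropy rate, so Lemma~\ref{lem:max} remains valid. Lemmas~\ref{lem:nodes} and~\ref{lem:commute}, and part 1) of Theorem~\ref{thm:structure}, make no other use of stationarity.

Hence, for some $m$, the matched nodes of level $0$ whose images have level $m$ cover a set of positive probability. By Poincar\'e recurrence, there are two such nodes $u,u'$ and an $n\ge1$ for which $\sigma^{-n}u'$ meets $u$. The node $\sigma^{-n}u'$ has level $n$, so it is contained in $u$. Its image $\sigma^nu'^*$ has level $m-n$, yet by Lemma~\ref{lem:nodes} it is contained in the node $u^*$ of level $m$. This is a contradiction. \hfill$\blacksquare$

Relation (\ref{eq:interleave}) also describes the codes themselves. For a regular source, every isomorphism becomes, after a fixed shift, a code that looks at most one letter ahead and has a causal inverse, almost surely under $p_K^{\Z}$. No such property was assumed in Definition~\ref{def:iso}. Note also that if $K$ is regular and $|A|$ is prime, then one factor in part 2) is trivial, and isomorphism reduces to $K\simeq L$.

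\section{Examples Built from Bernoulli Type Sources}

As in \cite{lang}, we identify a binary family with the interval of possible probabilities of the letter $0$. Below, $J$ denotes a nondegenerate closed interval inside $(0,1)$.

\textit{Example 1 (all binary sources).} The sources $[s,t]$ and $[s',t']$ are isomorphic if and only if $[s',t']=[s,t]$ or $[s',t']=[1-t,1-s]$. Only necessity needs proof. Suppose that one interval, $K$, is neither a point nor $[0,1]$. Then Theorem~\ref{thm:structure} and the derivation of (\ref{eq:interleave}) apply, with $|T|=1$. So $\F_n=\G_n$ after a shift, and $Y_1=\tau(X_1)$ for an $\F_0$-measurable permutation $\tau$. Changing the law of $X_1$, or of $Y_1$, as in the proof of (\ref{eq:composite}) gives $L=\tau K$. Two points are handled by Theorem~\ref{thm:classical}. Finally, a point is not isomorphic to $[0,1]$, since its expectation is additive.

\textit{Example 2 (one uncertain bit destroys Meshalkin's isomorphism).} Let
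\[
K=J\otimes\big\{(\tfrac14,\tfrac14,\tfrac14,\tfrac14)\big\},\qquad L=J\otimes\big\{(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18)\big\}.
\]
Both sources have nonlinear entropy $\hat H(J)+2$ bits. They also have the same value of the other rate considered in \cite{lang}, namely $\inf_\theta\sum_xp_\theta(x)\log(1/V(x))$. If the bit had a true but unknown distribution, Meshalkin's code on the second component would be an isomorphism for all parameter values at once. Under the sublinear expectation there is no isomorphism, however short $J$ is, because the alphabets have $8$ and $10$ letters. Isomorphism therefore distinguishes an uncertain distribution from one that is merely unknown.

\textit{Example 3 (the exchange of factors is needed).} Let $J'$ be another nondegenerate closed interval inside $(0,1)$, with $J'\not\simeq J$. The regular sources $J\otimes J'$ and $J'\otimes J$ are isomorphic. They are not renamings of each other, because by Lemma~\ref{lem:split} a renaming would identify their first factors.

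\textit{Example 4 (nonempty interior is needed).} Let $O=\{(\frac12,\frac12)\}$ be a fair coin. On $\{*\}\cup\{0,1\}^2$, put
\[
K=\tfrac12\delta_*+\tfrac12(O\otimes J),\qquad L=\tfrac12\delta_*+\tfrac12(J\otimes O).
\]
Let $\phi$ keep every $*$ and replace each letter $(c,j)$ by $(j,c')$, where $c'$ is the coin in the next letter other than $*$. This code is stationary and invertible outside a set of capacity zero.

Let $c_n$ be the first coin of $X$ after time $n$, which is the last coin of $Y$ up to time $n$. Then $\G_n$ is generated by $\F_n$ and $c_n$. Under either source, a run of stars has a probability that does not depend on any coin. Consequently, membership of the law of $X$ in $\mathcal P_K$, and of the law of $Y$ in $\mathcal P_L$, are both equivalent to the following conditions for all $n$:
\begin{itemize}
\item given $\F_n$, the coin $c_n$ is fair;
\item given $\G_n$, the next letter is $*$ with probability $\frac12$;
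\item given $\G_n$ and that the next letter is not $*$, its uncertain bit has a law in $J$.
\end{itemize}
So the sources are isomorphic. Both families have strictly positive members, but their dimensions are $2$ and $1$, and the alphabet size $5$ is prime. Thus part 2) of Theorem~\ref{thm:main} fails without the assumption of nonempty interior.

\section{Conclusion}

We have shown that nonlinear information entropy is an isomorphism invariant of finite-alphabet uncertain-distribution sources, but not a complete one. When the family is not linear, an isomorphism retains the alphabet size, the maximum-entropy distribution and the direction of time. When the family is regular, it retains the family itself, up to renaming and one exchange of factors. Binary sources are also classified completely. We have not treated linear families in general, and we have no complete invariant for families such as those of Example~4.

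\begin{thebibliography}{99}

\bibitem{ornstein} D. Ornstein, ``Bernoulli shifts with the same entropy are isomorphic,'' \textit{Adv. Math.}, vol. 4, pp. 337--352, 1970.

\bibitem{meshalkin} L. D. Meshalkin, ``A case of isomorphism of Bernoulli schemes,'' \textit{Dokl. Akad. Nauk SSSR}, vol. 128, pp. 41--44, 1959.

\bibitem{lang} W.-X. Lang, S. Yang, J. Zhang, and Z. Ma, ``Revisiting Shannon's source coding theorem with distributional uncertainty under the nonlinear expectation theory,'' arXiv:2608.16543, 2026.

\bibitem{langlong} W.-X. Lang, S. Yang, J. Zhang, and Z. Ma, ``Nonlinear information theory: Characterizing distributional uncertainty in communication models with sublinear expectation,'' arXiv:2603.16700, 2026.

\bibitem{peng} S. Peng, \textit{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem{ks} M. Keane and M. Smorodinsky, ``Bernoulli schemes of the same entropy are finitarily isomorphic,'' \textit{Ann. of Math.}, vol. 109, pp. 397--406, 1979.

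\bibitem{schmidt} K. Schmidt, ``Invariants for finitary isomorphisms with finite expected code lengths,'' \textit{Invent. Math.}, vol. 76, pp. 33--40, 1984.

\bibitem{parry} W. Parry, ``Finitary isomorphisms with finite expected code lengths,'' \textit{Bull. London Math. Soc.}, vol. 11, pp. 170--176, 1979.

\bibitem{tuncel} S. Tuncel, ``Conditional pressure and coding,'' \textit{Israel J. Math.}, vol. 39, pp. 101--112, 1981.

\bibitem{hochman} M. Hochman, ``Isomorphism and embedding of Borel systems on full sets,'' \textit{Acta Appl. Math.}, vol. 126, pp. 187--201, 2013.

\bibitem{cmm} S. Cerreia-Vioglio, F. Maccheroni, and M. Marinacci, ``Ergodic theorems for lower probabilities,'' \textit{Proc. Amer. Math. Soc.}, vol. 144, pp. 3381--3396, 2016.

\bibitem{fz} C. Feng and H. Zhao, ``Ergodicity of sublinear Markovian semigroups,'' \textit{SIAM J. Math. Anal.}, vol. 53, pp. 5646--5681, 2021.

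\bibitem{lz} W. A. J. Luxemburg and A. C. Zaanen, \textit{Riesz Spaces I}. North-Holland, 1971.

\bibitem{es} L. G. Epstein and M. Schneider, ``IID: Independently and indistinguishably distributed,'' \textit{J. Econ. Theory}, vol. 113, pp. 32--50, 2003.

\bibitem{petersen} K. Petersen, \textit{Ergodic Theory}. Cambridge University Press, 1983.

\bibitem{gorman} W. M. Gorman, ``The structure of utility functions,'' \textit{Rev. Econ. Stud.}, vol. 35, pp. 367--390, 1968.

\end{thebibliography}

\end{document}
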